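# UNDECIDABILITY THEOREMS FOR JENSEN TYPE INEQUALITIES IN FINITE DIMENSIONAL ORDERED VECTOR SPACES

Claude

*Autonomous unpublished manuscript*

**Summary.**

Let $\mathbb R^m$ be ordered by a closed pointed convex cone $C$ with interior points. We ask which inequalities $\sum_i w_i^\top f(x_i)\ge 0$ hold for all $C$-convex functions $f:\mathbb R^n\to\mathbb R^m$. For a lattice order, conjugate duality reduces this to a linear program. Zowe [13] showed that subgradients and, under extra hypotheses, Fenchel's duality theorem survive without the lattice property. We show that a complete duality theory does not.

For every $C$ which is not a lattice cone and every $n\ge4$, the valid inequalities with rational data in suitable coordinates are not recursively enumerable. So no algorithm recognizes them, and no system of finite, mechanically checkable dual certificates proves all of them. For polyhedral non-lattice cones this holds already for $n=2$, which is best possible. The usual coordinates are suitable for rational polyhedral, Lorentz and semidefinite cones. Independently of coordinates, for $n\ge4$ the order is a lattice order if and only if the valid $N$-point inequalities form a semialgebraic set for every $N$. Non-polyhedral cones with $n=2,3$ are left open.

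The scalar theory is due to Hardy, Littlewood and Pólya [4] and, in several variables, to Blackwell, Stein and Sherman (see [10]). Aubrun, Lami, Palazuelos and Plávala [1] proved another dichotomy between lattice cones and all other cones, concerning tensor products. Undecidability of linear inequalities is known for graph densities [5], and plane convex sets encode Post's problem in a recent paper on mixed volumes [6]. In contrast, the systems of inequalities between convex sets in [2] lead to semialgebraic hulls. We borrow Minsky's coding of registers by prime powers [7]. The paths in Section 4 are modelled on Tartar's configuration for separately convex functions [11].

**1. $C$-convex functions and their inequalities.**

Throughout, $C\subseteq\mathbb R^m$ is a closed pointed convex cone with nonempty interior $C^\circ$, and $C^*$ is its dual cone. The order is a lattice order exactly when $C$ is generated by a basis. We then call $C$ a *lattice cone*. A function $f:\mathbb R^n\to\mathbb R^m$ is *$C$-convex* if

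$$(1.1)\qquad \lambda f(x)+(1-\lambda)f(y)-f(\lambda x+(1-\lambda)y)\in C\qquad(0\le\lambda\le1).$$

Equivalently, $v^\top f$ is convex for each $v\in C^*$. We write $D^2f(x)[h]$ for the second derivative in the direction $h$. A function of class $C^2$ is $C$-convex exactly when all these vectors lie in $C$.

We use Zowe's subgradient theorem [13, (1.7)], [14]. If $f$ is $C$-convex on $\mathbb R^n$, then for each $x_0$ there is an $n\times m$-matrix $Y$ with

$$(1.2)\qquad f(x)-f(x_0)-Y^\top(x-x_0)\in C\quad\text{for all }x.$$

In terms of Zowe's conjugate, this says $f^c(Y)=Y^\top x_0-f(x_0)$.

For $x_i\in\mathbb R^n$ and $w_i\in\mathbb R^m$, we call the inequality

$$(1.3)\qquad \sum_{i=1}^N w_i^\top f(x_i)\ge0$$

*valid* if every $C$-convex $f:\mathbb R^n\to\mathbb R^m$ satisfies it. Let $V_N\subseteq\mathbb R^{N(n+m)}$ be the set of valid tuples $(x_i,w_i)$. Two cases are classical.

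(1.4) THEOREM. (a) *Let $C$ be a lattice cone. Vectors $y_i$ are the values at the $x_i$ of a $C$-convex function if and only if there are matrices $Y_i$ with $y_j-y_i-Y_i^\top(x_j-x_i)\in C$ for all $i,j$. Hence validity is tested by a linear program, and $V_N$ is semialgebraic.*

(b) *Let $n=1$. Then (1.3) is valid if and only if $\sum w_i=0$, $\sum x_iw_i=0$ and $\sum_i(x_i-x_j)_+w_i\in C^*$ for every $j$.*

For (a) one uses (1.2) and the supremum of $N$ affine functions. For (b) one uses Taylor's formula and the test functions $(x-t)_+c$ with $c\in C$.

**2. Cones which are not lattice cones.**

From now on $C$ is not a lattice cone, unless stated otherwise. A vector of $C^*$ *exposes* the face of $C$ on which it vanishes, and conversely.

(2.1) LEMMA. *There are $c,c_1,c_2\in C$ and linearly independent $v_0,v_1,v_2\in C^*$ such that $v_0$ exposes the ray through $c$, each $c_j$ exposes the ray through $v_j$ $(j=1,2)$, and*

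$$v_1^\top c=v_2^\top c=v_1^\top c_2=v_2^\top c_1=1 .$$

*For every $\kappa>1$ there is a $\Lambda>0$ with*

$$(2.2)\qquad \kappa v_2+\Lambda v_0-v_1\in C^*,\qquad \kappa v_1+\Lambda v_0-v_2\in C^*.$$

*If $C$ is polyhedral, then $\kappa=1$ is allowed, and we can arrange that some $c_0\in C$ exposes the cone generated by $v_1$ and $v_2$.*

PROOF. Each of $C$ and $C^*$ is the closed convex hull of its exposed rays [9, Corollary 18.7.1]. So $C$ has $m$ linearly independent exposed rays. The cone $C^*$ is not generated by a basis, so it has at least $m+1$ exposed rays. Each of them is positive on one of those $m$ rays of $C$. Hence two different ones, through $v_1$ and $v_2$, are positive on the same exposed ray, through $c$.

Choose exposing vectors $v_0,c_1,c_2$. Then $v_1^\top c_2$ and $v_2^\top c_1$ are positive, and scaling gives the normalization. If $v_0=av_1+bv_2$, evaluation at $c,c_1,c_2$ gives $a+b=0$ and $a,b\ge0$. Then $v_0=0$, which is impossible. So the three vectors are independent.

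On a compact base of $C$, the functionals $\kappa v_2-v_1$ and $\kappa v_1-v_2$ are positive near the ray through $c$. Elsewhere $v_0$ has a positive lower bound. This gives (2.2). For polyhedral $C$ it suffices to check (2.2) on the finitely many extreme rays, and then $\kappa=1$ works.

Finally let $C$ be polyhedral, and regard $c$ as a linear function on a base of $C^*$. It is positive at two or more vertices. If one of these is not a maximizer, it has a neighbour with a larger value. Otherwise they are the vertices of a face of positive dimension. In both cases $c$ is positive at the two ends of an edge. We take these ends for $v_1,v_2$ and let $c_0$ expose the edge. ∎

We fix these vectors and write $f_j=v_j^\top f$ for $j=0,1,2$. A *rational functional* is a finite rational linear combination of values $f_j(x)$ with $x\in\mathbb Q^n$.

Coordinates in $\mathbb R^m$ are *suitable* if $v_0,v_1,v_2$ are rational in them. Such coordinates exist by linear independence. For a rational polyhedral cone the proof gives rational vectors. For a Lorentz cone take $v_1,v_2=(1,\pm e_1)$ and $v_0=(1,-e_2)$. For a semidefinite cone take $v_j=e_je_j^\top$ $(j=1,2)$, $c=(e_1+e_2)(e_1+e_2)^\top$ and $v_0=2I-c$.

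Let $\varphi$ be a real convex function on $\mathbb R^n$, and let $P$ be a polytope with vertices $p_1,\dots,p_r$ and $\bar p=\frac1r\sum p_i$. Put

$$\operatorname{gap}(\varphi,P)=\frac1r\sum_i\varphi(p_i)-\varphi(\bar p)\ \ge0 .$$

Let $\varphi^P$ be $\varphi$ minus an affine function supporting it at $\bar p$. Then

$$(2.3)\qquad \varphi^P\ge0\ \text{ on }\mathbb R^n,\qquad \varphi^P\le r\operatorname{gap}(\varphi,P)\ \text{ on }P .$$

Below, $O(J)$ denotes a quantity whose absolute value is at most a constant times $J$. The constant depends neither on $f$ nor on the point considered.

(2.4) LEMMA. *Let $\kappa$ satisfy (2.2). Let $P_1,P_2,Q$ be polytopes whose intersection has an interior point relative to the affine hull of $Q$. For $C$-convex $f$ put*

$$J=\operatorname{gap}(f_1,P_1)+\operatorname{gap}(f_2,P_2)+\operatorname{gap}(f_0,Q).$$

*Then on $Q$ we have $f_1^{P_1}\le\kappa f_2^{P_2}+O(J)$ and $f_2^{P_2}\le\kappa f_1^{P_1}+O(J)$.*

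PROOF. Put $P_0=Q$. Let $x_0$ be such an interior point, and let $R(x)\in C$ be the left side of (1.2). The functions $a_j=f_j^{P_j}-v_j^\top R$ are affine. By (2.3), they are at most a constant times $J$ on $P_0\cap P_1\cap P_2$, and they are nonnegative at $x_0$. Therefore $a_j=O(J)$ on $Q$. In particular $v_0^\top R=O(J)$ on $Q$. Now apply (2.2) to $R(x)$. ∎

The next two lemmas serve to construct $C$-convex functions.

(2.5) LEMMA. *Let $\Omega$ be a closed ball about $0$, and let $E\subset\Omega^\circ$ be compact. Let $F,G:\Omega\to\mathbb R^m$ be of class $C^2$, with $F$ $C$-convex. Assume that for $x\in\Omega$, $h\ne0$ and $0\neq v\in C^*$,*

$$v^\top D^2F(x)[h]=0\quad\text{implies}\quad v^\top D^2G(x)[h]\ge0 .$$

*Then for each $\delta>0$ there are $M>0$ and a $C$-convex polynomial map $f:\mathbb R^n\to\mathbb R^m$ with $|f-MF-G|<\delta$ on $E$.*

PROOF. Fix $e\in C^\circ$ and a small $\eta>0$, and put $G_1=G+\eta|x|^2e$. The triples $(x,h,v)$ with $|h|=|v|=1$ form a compact set. On it $v^\top D^2F$ is nonnegative, and $v^\top D^2G_1$ is positive wherever $v^\top D^2F$ vanishes. So $v^\top D^2(MF+G_1)>0$ on the whole set for large $M$. The same holds for a polynomial map $p$ sufficiently close to $MF+G_1$ in $C^2(\Omega)$.

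Choose $\varrho$ smaller than the radius of $\Omega$, with $|x|<\varrho$ on $E$. Put $f=p+(|x|/\varrho)^{2q}e$. The added term is $C$-convex. For large $q$ it is small on $E$, and outside $\Omega$ its second derivatives dominate those of $p$. ∎

We say that $(x,h)$ is *tangent* to a polytope $P$ if $x\in P$ and $h$ is parallel to the affine hull of $P$.

(2.6) LEMMA. *Let $P_1,\dots,P_r\subset\Omega$ be polytopes which some linear form $\ell$ maps onto disjoint intervals. There is a convex $\Psi\in C^2(\Omega)$ such that, for $h\neq0$, we have $D^2\Psi(x)[h]=0$ if and only if $(x,h)$ is tangent to some $P_i$.*

PROOF. Let $q=R-|x|^2$, with $R$ so large that $q>0$ on $\Omega$. With primes denoting derivatives in the direction $h$,

$$\Big(\frac{g^2}{q}\Big)''=\frac2q\Big(g'-\frac{gq'}q\Big)^2+\frac{2gg''}q+\frac{2g^2|h|^2}{q^2}.$$

Describe $P_i$ by affine equations $a=0$ for its affine hull, together with affine inequalities $b\le0$. Let $\psi_i$ be the sum of the functions $g^2/q$, where $g$ runs through the functions $a$ and $b_+^3$. By the formula, $\psi_i$ has the required property for $P_i$ alone.

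Choose a smooth partition of unity $\chi_1,\dots,\chi_r$ on $\mathbb R$ with $\chi_i=1$ on an open neighbourhood of $\ell(P_i)$. Choose $\vartheta\in C^2(\mathbb R)$ such that $\vartheta''\geq0$ vanishes exactly on $\bigcup\ell(P_i)$. Put

$$\Psi=\sum_i(\chi_i\circ\ell)\,\psi_i+M\,\vartheta\circ\ell .$$

If $\ell(x)$ lies in one of the chosen neighbourhoods, the assertion at $x$ is clear. On the compact remainder of $\Omega$, the Hessian of the sum is positive definite on $\ker\ell$, and $\vartheta''>0$. So the Hessian of $\Psi$ is positive definite there for large $M$. ∎

**3. A system of inequalities between real convex functions.**

Let $d=1$ or $2$, and let $K=[-1,1]^d$. Put $T=[-1,0]$ if $d=1$, and $T=[-1,0]\times[0,1]$ if $d=2$. A *system* consists of a finite set of *states* $s$ and finitely many *rules*

$$(3.1)\qquad \varphi_s(Az+Bz')\le\lambda\varphi_{s'}(z)+\mu\varphi_{s''}(z')\qquad(z,z'\in K).$$

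Here $A,B$ are diagonal matrices with positive rational diagonal entries and $A+B\le I$. The numbers $\lambda,\mu$ are positive rationals with $\lambda+\mu<1$. Note that $AK+BK\subseteq K$ and $AT+BT\subseteq T$. A *solution* is a family of continuous convex functions $\varphi_s\geq0$ on $K$ which vanish on $T$ and satisfy all rules.

Let $W\subseteq\mathbb N$ be recursively enumerable. We associate with $W$ a system with $d=1$. By [7], there is a machine with finitely many registers $k_1,\dots,k_r\in\mathbb N$ which, started at an instruction $l_1$ with contents $(k,0,\dots,0)$, halts if and only if $k\in W$. Each instruction $l$ has one of three forms:

(i) add 1 to $k_i$ and go to $l'$;

(ii) if $k_i=0$ go to $l'$, otherwise subtract 1 from $k_i$ and go to $l''$;

(iii) halt.

Let $\pi_1=2,\pi_2,\dots,\pi_r$ be distinct primes. The *code* of the register contents is $u=\frac14\prod\pi_i^{-k_i}$. The initial code is $u_k=2^{-k-2}$.

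The states are the instructions, together with symbols $o,Z_0,\dots,Z_r$. We first list *clauses*, of the form $s(u)\Leftarrow s'(au),\,s''(bu)$:

$$\begin{aligned}
Z_j(u)&\Leftarrow o(2u),\ o(2u) &&(0\le j\le r),\\
Z_j(u)&\Leftarrow Z_j(\pi_iu),\ Z_j(\pi_iu) &&(0\le j\le r,\ 1\le i\le r,\ i\ne j),\\
l(u)&\Leftarrow l'(u/\pi_i),\ Z_0(2u) &&\text{for } l\text{ of form (i)},\\
l(u)&\Leftarrow l'(u),\ Z_i(2u) &&\text{for } l\text{ of form (ii)},\\
l(u)&\Leftarrow l''(\pi_iu),\ Z_0(2\pi_iu) &&\text{for } l\text{ of form (ii)}.
\end{aligned}$$

For such a clause we say that the pair $(s,u)$ *follows* from the pairs $(s',au)$ and $(s'',bu)$.

In every clause $b\geq2$. So for small rational $p>0$ the numbers

$$\alpha=\frac pa,\qquad\beta=\frac{1-p}b,\qquad\lambda=\frac p{a^2},\qquad\mu=\frac{1-p}{b^2}$$

satisfy $\alpha+\beta<1$ and $\lambda+\mu<1$. Each clause then defines a rule (3.1) with $A=\alpha$ and $B=\beta$. We have

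$$(3.2)\qquad \alpha a+\beta b=1,\qquad\lambda a^2+\mu b^2=1 .$$

Call the following pairs *true*:

- the pair $(o,1)$;
- the pairs $(Z_j,u)$ with $u=\frac12\prod_{i\ne j}\pi_i^{-k_i}$ for some $k_i\in\mathbb N$;
- the pairs $(l,u)$ such that $u$ is a code and the machine runs forever from this configuration.

Inspection of the clauses gives:

(3.3) *Every true pair has $0<u\le1$, and every true pair other than $(o,1)$ follows from two true pairs.*

**PROPOSITION 1.** *This system has a solution $(\varphi_s^*)$ with $\varphi_o^*(1)=1$ and $\varphi^*_{l_1}(u_k)>u_k^2$ for all $k\in W$.*

PROOF. For $u>0$ let $\ell_u(t)=2ut-u^2$. Then $\ell_u(t)\le t_+^2$, with equality only at $t=u$. For each clause,

$$(3.4)\qquad \ell_u(\alpha t+\beta t')=\lambda\,\ell_{au}(t)+\mu\,\ell_{bu}(t').$$

Taking $u=\alpha t+\beta t'$ when this number is positive, we see that $\varphi_s=t_+^2$ is a solution.

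Let $(\varphi_s^*)$ be the pointwise supremum of all solutions which obey the bounds

$$\varphi_o\le t_+,\qquad \varphi_s\le2t_+\quad(s\ne o).$$

These suprema are convex and lower semicontinuous on $[-1,1]$, hence continuous, and they satisfy the rules. So they form the greatest solution obeying the bounds. Also $\varphi_s^*\ge t_+^2$, and therefore $\varphi_o^*(1)=1$.

Call $(s,u)$ *tight* if $0<u\le1$ and $\varphi_s^*(u)=u^2$. We claim that every tight pair $(s,u)\ne(o,1)$ follows from two tight pairs. Suppose not. By (3.4), every rule with $\varphi_s$ on its left side then satisfies

$$\ell_u(\alpha t+\beta t')<\lambda\varphi^*_{s'}(t)+\mu\varphi^*_{s''}(t')\qquad\text{for all }t,t'\in[-1,1].$$

Moreover $\ell_u$ lies strictly below the bound for $\varphi_s$ on $[-1,1]$. By compactness we may replace $\varphi_s^*$ by $\max(\varphi_s^*,\ell_u+\eta)$ for a small $\eta>0$. The result is a greater solution obeying the bounds, a contradiction.

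By the claim, $(o,u)$ is tight only for $u=1$. Next, every tight pair $(Z_j,u)$ is true: repeated use of the claim multiplies $u$ by primes $\pi_i$ with $i\neq j$, and the argument cannot exceed 1, so it must arrive at $\frac12$.

Now let $(l,u)$ be tight, where $u$ is a code. Then $l$ has a clause, so it is not a halting instruction. If $l$ has form (ii), unique factorization shows that its first clause can apply only when $k_i=0$, and its second only when $k_i\ge1$. In all cases the next configuration is tight too. So the machine runs forever. Hence $(l_1,u_k)$ is not tight for $k\in W$. ∎

**4. Realization of a system by one $C$-convex function.**

We treat two cases together:

(I) $C$ is any non-lattice cone, $n=4$, $d=2$, and $\kappa>1$ is arbitrary;

(II) $C$ is a polyhedral non-lattice cone, $n=2$, $d=1$, and $\kappa=1$.

**PROPOSITION 2.** *In either case, let a system and a solution $(\varphi^*_s)$ be given. There are rational affine maps $x_s:K\to\mathbb R^n$ and a rational functional $J$, which is a sum of gaps, with the following properties.*

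(a) *For every $C$-convex $f$ there are continuous convex functions $\varphi_s\ge0$ on $K$, differing from $f_1\circ x_s$ by affine functions, such that $\varphi_s=O(J(f))$ on $T$ and, for each rule,*

$$\varphi_s(Az+Bz')\le\kappa^{44}\big(\lambda\varphi_{s'}(z)+\mu\varphi_{s''}(z')\big)+O(J(f))\qquad(z,z'\in K).$$

(b) *For every $\delta>0$ there is a $C$-convex polynomial map $f$ with $J(f)<\delta$ such that each $f_1\circ x_s-\varphi_s^*$ is uniformly within $\delta$ of an affine function.*

PROOF. *Step 1: bars and links.* Choose a rational $\gamma<1$ greater than all the sums $\lambda+\mu$. With each state and each rule we associate a polytope in $\mathbb R\times\mathbb R^d$, called a *bar*, and a convex function on it.

The bar of a state $s$ is $\{(\tau,\tau z)\mid0\le\tau\le2,\ z\in K\}$. On it we put $\Phi_s^*(\tau,\tau z)=\tau\varphi_s^*(z)$.

For a rule $\rho$ of the form (3.1), put

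$$\theta=\frac{\mu}{\lambda+\mu},\qquad A'=\frac{A}{1-\theta},\qquad B'=\frac B\theta .$$

Its bar is the convex hull of $\{0\}\times A'K$ and $\{1\}\times B'K$. On it we put

$$\Phi_\rho^*(\tau,w)=\gamma\min\{(1-\tau)\varphi_{s'}^*(z)+\tau\varphi_{s''}^*(z')\mid z,z'\in K,\ (1-\tau)A'z+\tau B'z'=w\}.$$

All these functions are nonnegative, convex and lower semicontinuous on polytopes, hence continuous [9, Theorem 10.2]. The *core* of a bar is obtained by writing $T$ for $K$ in its definition. The functions $\Phi^*$ vanish on the cores.

For each rule they satisfy the three inequalities

$$\begin{aligned}
\Phi_\rho(0,A'z)&\le\frac\gamma{\tau_1}\,\Phi_{s'}(\tau_1,\tau_1z)&&(z\in K),\\
\Phi_\rho(1,B'z)&\le\frac\gamma{\tau_2}\,\Phi_{s''}(\tau_2,\tau_2z)&&(z\in K),\\
\Phi_s(\tau_3,\tau_3z)&\le\frac{\tau_3(\lambda+\mu)}\gamma\,\Phi_\rho(\theta,z)&&(z\in AK+BK).
\end{aligned}$$

We choose rational $\tau_1,\tau_2<1<\tau_3<2$ so close to 1 that the three factors are less than 1. We take all these numbers distinct, over all rules. The inequalities are called *links*. Each link, from a bar $b$ to a bar $b'$, has the form

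$$(4.1)\qquad\Phi_{b'}(\tau',L'z)\le\nu\,\Phi_b(\tau,Lz)\qquad(z\in K'),$$

with $0<\nu<1$ and $L,L'$ invertible. Here $K'$ is $K$ or $AK+BK$. Let $T'$ be $T$ or $AT+BT$ accordingly. For $z\in T'$, both arguments in (4.1) lie in the cores.

*Step 2: placement in $\mathbb R^n$.* Put $\iota z=(0,0,z)\in\mathbb R^4$ in case (I), and $\iota z=(z,z)\in\mathbb R^2$ in case (II). Call a segment *horizontal* if its second coordinate is constant and its first is not. Call it *vertical* if its first coordinate is constant and its second is not.

Number the bars by $b=1,2,\dots$, and identify the bar $b$ with its image under

$$(\tau,w)\mapsto3b(e_1+e_2)+\tau e_1+\varepsilon\,\iota w .$$

The rational number $\varepsilon>0$ will be chosen small. For $\varepsilon=0$ the bar collapses to a horizontal segment, its *axis*. Let $x_s(z)$ be the point $(1,z)$ of the bar of $s$.

For each link (4.1) choose a rational polygonal path $q_0,\dots,q_{21}$ from the point $(\tau,0)$ of $b$ to the point $(\tau',0)$ of $b'$. Its edges are alternately vertical and horizontal, the first and last being vertical. Over all links, we require that the horizontal edges and the axes have pairwise different second coordinates, and that the vertical edges have pairwise different first coordinates. The ends of the paths have distinct first coordinates, so a generic choice achieves this.

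We use homogeneous coordinates: for $\omega>0$, the vector $\omega(1,x)\in\mathbb R^{n+1}$ represents $x$. For each link choose rationals $1=\omega_0<\dots<\omega_{21}=1/\nu$, and put

$$X_l=\omega_l(1,q_l),\qquad P_l=X_l-X_{l-1}\quad(1\le l\le21),\qquad P_0=P_{22}=(0,e_1).$$

For $1\le l\le 21$, the vector $P_l$ represents a point on the prolongation of the $l$-th edge beyond $q_l$.

The points $q_2,q_4,\dots,q_{10}$ can be varied freely and independently, and so can $q_{11},q_{13},\dots,q_{19}$. Consider the differences $X_l-X_0$ for the first group and $X_{21}-X_l$ for the second. They show that, for a generic path, each of the families $P_1,\dots,P_{10}$ and $P_{12},\dots,P_{21}$ spans $\mathbb R^{n+1}$.

We next find rational linear maps $M_l:\mathbb R^d\to\mathbb R^{n+1}$ and linear forms $\sigma_l$ on $\mathbb R^d$ such that

$$(4.2)\qquad M_0z=(0,\iota Lz),\qquad M_{21}z=\nu^{-1}(0,\iota L'z),\qquad M_lz=M_{l-1}z+\sigma_l(z)P_l ,$$

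and such that the following holds for $0\le l\le21$.

(4.3) *In case* (I), *the vectors $X_l,P_l,P_{l+1}$ and the two columns of $M_l$ form a basis of $\mathbb R^5$. In case* (II), *both $X_l,M_l,P_l$ and $X_l,M_l,P_{l+1}$ are bases of $\mathbb R^3$.*

A horizontal and a vertical segment meet at $q_l$. Therefore (4.3) holds at $l$ whenever $M_l$ has range $\{0\}\times\iota\mathbb R^d$. By the spanning property, (4.2) has a rational solution with $\sigma_l=0$ for $l>10$. It satisfies (4.3) for $l\geq10$. There is another with $\sigma_l=0$ for $l<12$, and it satisfies (4.3) for $l\le11$. Each condition in (4.3) says that a determinant is nonzero. So all but finitely many rational points of the line through these two solutions satisfy all the conditions.

Put $X_l(z)=X_l+\varepsilon M_lz$ for $z\in K'$. Then

$$(4.4)\qquad X_l(z)=X_{l-1}(z)+(1+\varepsilon\sigma_l(z))P_l .$$

For small $\varepsilon$, the coefficient of $P_l$ and the first coordinate of $X_l(z)$ are positive. The points represented by $X_l(z)$, $z\in K'$, form a $d$-dimensional polytope $Q_l$, called a *joint*. The vectors $X_0(z)$ and $X_{21}(z)$ represent the points $(\tau,Lz)$ of $b$ and $(\tau',L'z)$ of $b'$.

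For $1\le l\le21$, let $S_l$ be the pyramid with base $Q_{l-1}$ and apex represented by $P_l$. By (4.3) and (4.4), it has dimension $d+1$, and $Q_l$ is a cross-section of it. Its *core* is obtained by writing $T'$ for $K'$.

Bars and pyramids are called *pieces*. Bars count as horizontal, and a pyramid is horizontal or vertical according to its edge. Each joint belongs to one horizontal and one vertical piece. The part of the joint with $z\in T'$ lies in both cores.

As $\varepsilon\to0$, the pieces shrink to the axes and the prolonged edges, and the joints shrink to distinct points. We fix $\varepsilon$ so small that:

(4.5) *Each of the following three families is mapped onto disjoint intervals by some linear form: the horizontal pieces, the vertical pieces, the joints.*

From (4.3) we also get:

(4.6) *In case* (I), *two pieces sharing a joint $Q$ intersect exactly in $Q$, and their affine hulls intersect in the affine hull of $Q$.*

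Finally we define

$$J(f)=\sum_{S\text{ horizontal}}\operatorname{gap}(f_1,\operatorname{core}S)+\sum_{S\text{ vertical}}\operatorname{gap}(f_2,\operatorname{core}S)+\sum_{Q\text{ joint}}\operatorname{gap}(f_0,Q).$$

*Step 3: proof of* (a). For a piece $S$ put $\Phi_S=f_j^{\operatorname{core}S}$, with $j=1$ if $S$ is horizontal and $j=2$ if it is vertical. By (2.3), $\Phi_S\geq0$, and $\Phi_S=O(J)$ on the core.

The function $\hat\Phi_S(\omega(1,x))=\omega\Phi_S(x)$ is sublinear. The apex of $S_l$ lies in its core, so (4.4) gives

$$\hat\Phi_{S_l}(X_l(z))\le\hat\Phi_{S_l}(X_{l-1}(z))+O(J).$$

Lemma (2.4) applies at each of the 22 joints of a link. Combining these inequalities along the path, and using $\omega_0=1$ and $\omega_{21}=1/\nu$, we obtain

$$(4.7)\qquad\Phi_{b'}(\tau',L'z)\le\kappa^{22}\nu\,\Phi_b(\tau,Lz)+O(J).$$

Put $\varphi_s(z)=\Phi_s(1,z)$. This is $O(J)$ on $T$. Since $\Phi_s(0,0)=O(J)$, convexity gives

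$$\Phi_s(\tau,\tau z)\le\tau\varphi_s(z)+O(J)\quad(\tau<1),\qquad\tau\varphi_s(z)\le\Phi_s(\tau,\tau z)+O(J)\quad(\tau>1).$$

On the bar of a rule, convexity gives

$$\Phi_\rho(\theta,Az+Bz')\le(1-\theta)\Phi_\rho(0,A'z)+\theta\,\Phi_\rho(1,B'z').$$

Together with (4.7) for the three links of the rule, these inequalities yield (a).

*Step 4: proof of* (b). It suffices to prove (b) with $O(\delta)$ in place of $\delta$. We first construct a smooth convex function on each piece, so that the functions are $O(\delta)$ on the cores and agree on the joints.

Since $\nu<1$, the functions $\Phi_b^*-\delta$ satisfy all links strictly. Approximate them uniformly by smooth convex functions $\Phi_b$, so closely that the links remain strict and $|\Phi_b-\Phi^*_b|\le2\delta$. These are the functions on the bars.

For a link put

$$\psi(z)=\nu^{-1}\Phi_{b'}(\tau',L'z),\qquad \psi_0(z)=\Phi_b(\tau,Lz),$$

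so that $\psi<\psi_0$ on $K'$. Write a point $x$ of $S_l$ in the form $(1,x)=\xi X_{l-1}(z)+\eta P_l$ with $\xi,\eta\ge0$. By (4.3), $\xi$, $\xi z$ and $\eta$ are affine functions of $x$. Hence $\xi\psi(z)$ is convex on $S_l$. It is smooth except at the apex, where it tends to 0. By (4.4), these functions agree on $Q_1,\dots,Q_{20}$, and the last one agrees with $\Phi_{b'}$ on $Q_{21}$.

It remains to adjust them on $Q_0$ and at the apexes. For a large number $M'$, take

$$\max\{\xi\psi(z),\ \delta-M'\xi,\ \xi\psi_0(z)-M'\eta\}\ \text{ on }S_1,\qquad \max\{\xi\psi(z),\ \delta-M'\xi\}\ \text{ on }S_l\quad(l\ge2).$$

Near the apex, the second entry is strictly the largest. On $Q_0$ the third is strictly the largest, and it equals $\Phi_b$ there. On all other joints the first is strictly the largest.

Now replace the function $\max$ by its convolution with an even mollifier of sufficiently small support. This convolution is convex and nondecreasing in each entry. It equals the largest entry wherever that entry exceeds the others by a fixed small amount. The resulting functions are therefore smooth and convex on the pyramids, and they agree on all joints. They are $O(\delta)$ on the cores, because $\psi$ and $\psi_0$ are $O(\delta)$ on $T'$.

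The horizontal pieces are disjoint, so their functions extend to one smooth function $U_1$ on $\mathbb R^n$. In the same way the vertical pieces give $U_2$. Call the intersection of a horizontal and a vertical piece a *crossing* if the two share no joint. Crossings are disjoint from joints. Let $\chi$ be smooth, equal to 1 near the joints and to 0 near the crossings, and put

$$G=U_1c_2+U_2c_1+\chi U_1\,(c-c_1-c_2).$$

By Lemma (2.1), $v_1^\top G=U_1$ and $v_2^\top G=U_2$. On the joints $G=U_1c$, so $v_0^\top G=0$ there. Hence $J(G)=O(\delta)$.

Let $\Omega$ be a ball about $0$ containing all pieces in its interior. By (4.5), Lemma (2.6) gives functions $\Psi_1,\Psi_2,\Psi_0$ for the horizontal pieces, the vertical pieces and the joints respectively. Put

$$F=\Psi_1c_2+\Psi_2c_1\ \text{ in case (I)},\qquad F=\Psi_1c_2+\Psi_2c_1+\Psi_0c_0\ \text{ in case (II)}.$$

Then $F$ is $C$-convex and affine on each joint. Also $v_1^\top F=\Psi_1$ is affine on each horizontal piece, and $v_2^\top F=\Psi_2$ is affine on each vertical piece. So $J(F)=0$.

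We check the hypothesis of Lemma (2.5). Let $v^\top D^2F(x)[h]=0$, with $h\neq0$ and $0\ne v\in C^*$. Each summand of this expression is nonnegative, so each vanishes.

Suppose first that $(x,h)$ is tangent to no horizontal piece. Then $v^\top c_2=0$, so $v$ is a positive multiple of $v_2$. Since $v_2^\top c_1>0$, the pair $(x,h)$ is tangent to a vertical piece. There $U_2$ is convex, so $v^\top D^2G(x)[h]\geq0$. The case that $(x,h)$ is tangent to no vertical piece is symmetric.

Suppose now that $(x,h)$ is tangent to pieces of both kinds. Then $D^2U_1(x)[h]$ and $D^2U_2(x)[h]$ are nonnegative. There are three possibilities.

- If $(x,h)$ is tangent to a joint, then $D^2G(x)[h]=D^2U_1(x)[h]\,c\in C$.
- If it is not, and we are in case (I), then $x$ lies in a crossing by (4.6). Near $x$ we have $G=U_1c_2+U_2c_1$, so $D^2G(x)[h]\in C$.
- If it is not, and we are in case (II), then $v^\top c_0=0$. So $v$ is a nonnegative combination of $v_1$ and $v_2$, and again $v^\top D^2G(x)[h]\ge0$.

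Lemma (2.5) now gives a $C$-convex polynomial map $f$ within $\delta$ of $MF+G$ on all pieces. Then $J(f)=O(\delta)$. Moreover $f_1\circ x_s$ differs from the affine function $M\Psi_1\circ x_s$ by $\varphi_s^*+O(\delta)$. ∎

**5. Two undecidability theorems.**

By a *polynomial family* $L_u$ we mean a sum of finitely many terms $a(u)f_j(x(u))$, where $j\in\{0,1,2\}$, and $a$ and the coordinates of $x$ are polynomials in $u$ with rational coefficients. Recall that $u_k=2^{-k-2}$.

**THEOREM 1.** *Let $C\subseteq\mathbb R^m$ be a closed pointed convex cone with interior points which is not a lattice cone. Let $n\geq4$, and let $W\subseteq\mathbb N$ be recursively enumerable. Then there is a polynomial family $L_u$ such that*

(1) *if $k\notin W$, then $L_{u_k}(f)\geq0$ for every $C$-convex $f:\mathbb R^n\to\mathbb R^m$;*

(2) *if $k\in W$, then $L_{u_k}(f)<0$ for some $C$-convex polynomial map $f:\mathbb R^n\to\mathbb R^m$.*

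PROOF. Functions can be restricted to $\mathbb R^4$ or composed with a projection onto it, so we may assume $n=4$.

Take the states and clauses of Section 3. Form a system with $d=2$ by putting $A=\operatorname{diag}(\alpha,\lambda)$ and $B=\operatorname{diag}(\beta,\mu)$ in (3.1), with the same $\lambda,\mu$. If $(\varphi_s^*)$ is the solution from Proposition 1, then

$$(t,y)\mapsto(\varphi_s^*(t)-y)_+$$

is a solution of the new system. Choose $\kappa>1$ such that $\varrho=\kappa^{44}\max(\lambda+\mu)<1$, and apply Proposition 2 in case (I).

For $0<u\le1$ put

$$\Delta_{s,u}(f)=f_1(x_s(u,u^2))-(1+u)f_1(x_s(0,u^2))+u\,f_1(x_s(-1,u^2)).$$

This expression is unchanged if an affine function is added to $f_1\circ x_s$. The points $(0,u^2)$ and $(-1,u^2)$ lie in $T$. So, with the functions of Proposition 2(a),

$$\Delta_{s,u}(f)=\varphi_s(u,u^2)+O(J).$$

Let $E$ be the supremum of $\varphi_s(u,u^2)$ over all true pairs. It is finite. By (3.2),

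$$A(au,a^2u^2)+B(bu,b^2u^2)=(u,u^2).$$

Hence (3.3) and Proposition 2(a) give $E\le\varphi_o(1,1)+\varrho E+O(J)$. Since $\varrho<1$, there is an integer $\Lambda$, independent of $f$, such that

$$L_u(f):=\Lambda\big(J(f)+\Delta_{o,1}(f)\big)-\Delta_{l_1,u}(f)$$

is nonnegative whenever $(l_1,u)$ is true. Here we use that $\Delta_{o,1}(f)\ge0$ by convexity. This proves (1).

For the polynomial maps of Proposition 2(b), as $\delta\to0$,

$$J(f)\to0,\qquad\Delta_{o,1}(f)\to(\varphi_o^*(1)-1)_+=0,\qquad\Delta_{l_1,u_k}(f)\to(\varphi_{l_1}^*(u_k)-u_k^2)_+ .$$

For $k\in W$ the last limit is positive by Proposition 1. This proves (2). ∎

**THEOREM 2.** *If the cone $C$ in Theorem 1 is polyhedral, the same conclusion holds for every $n\geq2$.*

PROOF. We may assume $n=2$. Apply Proposition 2 in case (II) to the system of Section 3 and the solution of Proposition 1. Put

$$\Delta_{s,u}(f)=f_1(x_s(u))-(1+u)f_1(x_s(0))+u\,f_1(x_s(-1)).$$

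As before, $\Delta_{s,u}(f)=\varphi_s(u)+O(J)$.

Let $E$ be the supremum of $\varphi_s(u)-u^2\varphi_o(1)$ over all true pairs. It is finite, and the pair $(o,1)$ shows that it is nonnegative. Since $\kappa=1$, (3.2), (3.3) and Proposition 2(a) give

$$E\le\max(\lambda+\mu)\,E+O(J).$$

So $E=O(J)$. For a sufficiently large integer $\Lambda$, the family

$$L_u(f):=\Lambda J(f)+u^2\Delta_{o,1}(f)-\Delta_{l_1,u}(f)$$

therefore satisfies (1). For the maps of Proposition 2(b), $L_{u_k}(f)$ tends to $u_k^2-\varphi^*_{l_1}(u_k)$, which is negative for $k\in W$. This proves (2). ∎

(5.1) COROLLARY. *Let $C$ be a closed pointed convex cone with interior points. Assume that $n\geq4$, or that $C$ is polyhedral and $n\geq2$.*

(a) *If $C$ is not a lattice cone, there is an $N$ such that, in suitable coordinates, the set of rational points of $V_N$ is not recursively enumerable.*

(b) *The cone $C$ is a lattice cone if and only if $V_N$ is semialgebraic for every $N$. The same equivalence holds with "definable in some o-minimal expansion of the real field" in place of "semialgebraic".*

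PROOF. For (a), take for $W$ a recursively enumerable set whose complement is not recursively enumerable.

For (b), lattice cones are covered by (1.4)(a). For any other cone, take for $W$ the even numbers. The set of those $u$ for which $L_u\ge0$ is valid then has infinitely many connected components. A subset of $\mathbb R$ definable in an o-minimal structure has only finitely many [3]. ∎

**REMARK.** In both theorems, (2) holds however large $\Lambda$ is chosen. In Theorem 1 we thus compare two functionals which are nonnegative on all $C$-convex functions. For $k\notin W$ the second is at most $\Lambda$ times the first, and for $k\in W$ it is not bounded by any multiple of the first.

The simplest instance of Theorem 2 is the cone over a square. It concerns three convex functions $g_1,g_2,g_3$ on the plane such that $g_1+g_2-g_3$ is also convex. No algorithm decides which linear inequalities with rational points and coefficients hold between the values of all such triples.

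**REMARK.** Under the assumptions of (5.1), let $C$ be a non-lattice cone. Dual certificates which can be checked by an algorithm prove only a recursively enumerable set of rational inequalities. By (5.1)(a), they cannot prove all valid ones.

For rational polyhedral, Lorentz and semidefinite cones, Tarski's theorem makes it decidable whether a rational inequality is a sum of a given number of instances of (1.1) and (1.2), each multiplied by a vector of $C^*$. So some valid inequality is not a finite sum of this kind, even if auxiliary points are allowed. In particular, it cannot be derived in this way from Zowe's conjugate.

By (5.1)(b), there is also an $N$ for which the $N$-point data interpolable by $C$-convex functions admit no semialgebraic description. Otherwise one universal quantifier would make $V_N$ semialgebraic. Thus the interpolation condition (1.4)(a), whose scalar forms underlie performance estimation [12] and revealed preference theory, has no semialgebraic substitute. The same applies to conditions involving subgradients, such as those of [8], since subgradients exist by (1.2) and can be eliminated.

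**REMARK.** By (1.4)(b), the bound $n\geq2$ in Theorem 2 is sharp. We do not know whether Theorem 1 holds for all non-polyhedral cones when $n=2$ or $3$. Our proof needs the extra variable $y$ to absorb the factor $\kappa>1$ in (2.2), and one more variable to obtain (4.6).
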